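\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\Scal}{\mathcal S}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\WL}{\mathrm{WL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\mset}[1]{\{\!\{#1\}\!\}}
\newcommand{\sub}[2]{[#1\!\leftarrow\!#2]}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\title{Approximation Power of Invariant and Equivariant\\ Graph Neural Networks: a Proof by Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

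\begin{abstract}
Azizian and Lelarge determined which functions can be uniformly approximated by message passing, linear and folklore Graph Neural Networks (GNN): they are the continuous invariant or equivariant functions that separate no more than a suitable Weisfeiler-Lehman test. Their proof combines a Stone-Weierstrass theorem with symmetries and separation results from other papers. We give a short proof that invokes neither. For each architecture we write down one polynomial encoder, and we show that every function allowed by the test is exactly a continuous readout of it. The equivariant case only requires matching the nodes of two graphs by color. The comparisons with the Weisfeiler-Lehman tests are proved in full. Besides the universality of multi-layer perceptrons, which is a hypothesis of the theorem, the only result we quote is the Tietze extension theorem.
\end{abstract}

\section{Introduction}

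A Graph Neural Network (GNN) returns either one vector for a whole graph or one vector per node. Renumbering the nodes leaves the output unchanged in the first case (invariance) and renumbers it in the second (equivariance). These are not the only constraints: the usual architectures also give equal outputs on graphs that a Weisfeiler-Lehman (WL) test cannot tell apart.

{\bf The approximation theorem.}
The main theorem of \citet{AL} says that, apart from continuity, there is no further constraint. It covers message passing GNNs (MGNN), linear GNNs of order $k$ ($k$-LGNN) and folklore GNNs of order $k$ ($k$-FGNN), for which the relevant tests are $2$-WL, $k$-WL and $(k+1)$-WL. The original proof studies the algebra of functions generated by all the networks. It needs the Stone-Weierstrass theorem on a quotient space, a vector-valued version with symmetries, the classification of the subalgebras of $\RR^p$, an exchange of quantifiers, and stability properties of each architecture. The comparison with the WL tests comes on top of this, and is largely quoted.

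{\bf One encoder in place of an algebra.}
Run the WL test, and store each multiset as a vector of power sums. The result is a GNN encoder $\Phi$ that depends continuously on the graph. A continuous function $f$ on a compact set which is constant on the fibers of $\Phi$ can be written $f=m\circ\Phi$ with $m$ continuous. Thus the target is itself a network, and it only remains to replace finitely many continuous maps by perceptrons. We never have to add, multiply or concatenate two networks.

{\bf Equivariant GNNs.}
Here the hypothesis on $f$ compares whole colorings of graphs, while the readout sees one node at a time. A matching closes this gap. The stable color of one node determines the multiset of all node colors. So if node $i$ of $G$ and node $j$ of $H$ have the same color, some permutation sends $i$ to $j$ and carries the coloring of $G$ to that of $H$. It need not be an isomorphism, but it forces $f(G)_i=f(H)_j$.

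{\bf Outline and contribution.}
Our contribution is a simpler proof of the whole theorem: three architectures, invariant and equivariant, for every order and with real features. It also gives an exact representation through an encoder that does not depend on the target. Sections~\ref{sec:related} and~\ref{sec:gnn} contain the background and definitions. Section~\ref{sec:results} states the results, and Section~\ref{sec:proof} derives approximation from separation. Appendices~\ref{app:wl} and~\ref{app:sep} prove from the definitions the facts about the tests and about separation. Appendix~\ref{app:ext} treats directed graphs and graphs of varying sizes.

\section{Related work}\label{sec:related}

The closest work after \citet{AL} is that of \citet{GR}, who recover and refine their results by expressing GNNs in a tensor language. They avoid much of the difficulty of equivariance by working with functions of a graph and a node, as in \citet{MN}, and by imposing the separation hypothesis on such pairs. Their approximation theorem still uses the generalized Stone-Weierstrass theorem of \citet{Timofte}, and their separation theorems use counting logics. Recent work continues to rely on this route \citep{Wittig}. \citet{Pacini} obtain universality under separation constraints for networks on general permutation representations. \citet{DInverno} avoid Stone-Weierstrass for message passing networks, but approximate in probability rather than uniformly.

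Most of our ingredients are known. Factoring a continuous function through continuous separating invariants is the method of \citet{Zaheer} for sets; see \citet{DG} for a general version and \citet{Amir} for the argument by compactness and Tietze's theorem. \citet{SL} describe equivariant functions on sets through one element and the power sums of all of them. The link between message passing and WL is due to \citet{Xu} and \citet{Morris}. The simulation of WL rounds by power sums in linear and folklore layers is due to \citet{MaronP}. \citet{Hordan} show that a single folklore network of order $2$, far narrower than ours, matches its test on a continuum of graphs. Our upper bound counts indices, following \citet{Geerts} and \citet{GR}, and Corollary~\ref{cor:round} is the step behind the known equivalence between the ordinary and folklore tests \citep[see][]{Grohe}. We reprove the parts that we use.

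What we add is the observation that these ingredients, with the matching of Lemma~\ref{lem:match}, make a Stone-Weierstrass theorem with symmetries unnecessary. We also add a parity argument (Appendix~\ref{app:pool}) which handles the last layer of equivariant MGNNs exactly as \citet{AL} define it.

\subsection{Notations: graphs and tuples}

The symbols $\FF,\FF_0,\FF_1,\dots$ stand for spaces $\RR^p$, in which products are taken coordinate by coordinate. A graph on $[n]=\{1,\dots,n\}$ is a tensor $G\in\FF_0^{n^2}$. A permutation $\sigma\in\Scal_n$ acts on tensors of any order by $(\sigma\star h)_{\sigma(u_1),\dots,\sigma(u_k)}=h_{u_1,\dots,u_k}$. Throughout, graphs range over a compact set $K\subseteq\FF_0^{n^2}$ on which $\Scal_n$ acts, that is, $\sigma\star K=K$ for all $\sigma$.

For $u\in[n]^r$, the tuple $u\sub wj$ is $u$ with its $w$-th entry replaced by $j$, and $(u,j)$ is $u$ with $j$ appended. For any map $\tau:[r]\to[r]$, we put $u\circ\tau=(u_{\tau(1)},\dots,u_{\tau(r)})$. Multisets are written $\mset{\cdot}$, and $\mset{x_j}_j$ means that $j$ runs over $[n]$. The isomorphism type of $u$ in $G$ is the vector
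\[
I^r(G)_u=\big(G_{u_a,u_b},\,\ind[u_a=u_b]\big)_{a,b\in[r]} .
\]

\subsection{Definitions: symmetries and separation}

We write $\Ccal_I$ for the set of continuous $f:K\to\FF$ with $f(\sigma\star G)=f(G)$, and $\Ccal_E$ for the set of continuous $f:K\to\FF^n$ with $f(\sigma\star G)=\sigma\star f(G)$. To treat both at once, we set $f(G)_i=f(G)$ when $f$ is invariant. For a set $\Fcal$ of functions on $K$, the relation $\rho(\Fcal)$ consists of the pairs $(G,H)$ such that $f(G)=f(H)$ for all $f\in\Fcal$. We abbreviate $\rho(\{f\})$ to $\rho(f)$.

Given two functions on the same set, we say that $a$ \emph{determines} $b$ if $a(x)=a(x')$ implies $b(x)=b(x')$, or equivalently if $b=\theta\circ a$ for some map $\theta$. Usually $x$ consists of a graph and some nodes. We often drop the graph from the notation, but $\theta$ is always the same for all graphs.

\section{GNN definitions}\label{sec:gnn}

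We use the architectures of \citet{AL}. A network is an \emph{encoder}, made of finitely many layers and a pooling step, followed by a \emph{readout} $m$ with values in $\FF$. In the equivariant case $m$ is applied at each node. Depth and feature dimensions are arbitrary.

The \emph{learnable maps} are $m$ and the maps $f_0,f_1,\dots$ below. In the classes $\mathrm{MGNN}$, $k\text{-}\mathrm{LGNN}$ and $k\text{-}\mathrm{FGNN}$, which carry a subscript $I$ or $E$, they are multi-layer perceptrons (MLP). As in \citet{AL}, we only assume that MLPs are continuous and approximate every continuous map between Euclidean spaces uniformly on compact sets \citep[see][]{Hornik}. In the proof we also use networks whose learnable maps are other continuous functions.

\subsection{Message passing GNN}

The input is an undirected graph without loops, with adjacency $\sim$ and node features $h^0_i$. We regard it as the tensor $G_{i,j}=(\ind[i\sim j],\ind[i=j]\,h^0_i)$, and for this architecture $K$ consists of such tensors. Arbitrary edge sets are covered in Appendix~\ref{app:directed}. Starting from $h^0$, each layer computes
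\[
F(h)_i=f_0\Big(h_i,\ \sum_{j\sim i}f_1(h_i,h_j)\Big).
\]
The invariant pooling is $\sum_l h_l$. The equivariant pooling at node $i$ is $h_i+\lambda\sum_l h_l$, with a parameter $\lambda\in\RR$.

\subsection{Linear GNN}

Let $k\ge2$. The features are indexed by $s\in[n]^k$ and start from $h^0=I^k(G)$. A layer \citep{MaronI} is $F(h)_s=f_0(L(h)_s)$, where $L:\FF_\ell^{n^k}\to\FF_\ell^{n^k}$ is any linear equivariant map. The invariant pooling is $\sum_s h_s$, and the equivariant pooling at node $i$ is $\sum_{s:\,s_1=i}h_s$.

\subsection{Folklore GNN}

Again $k\ge 2$, and the initial features and poolings are those of the linear case. A layer \citep{MaronP} is
\[
F(h)_s=f_0\Big(h_s,\ \sum_{j=1}^n\prod_{w=1}^k f_w\big(h_{s\sub wj}\big)\Big).
\]

\section{Theoretical results for GNNs}\label{sec:results}

\subsection{Weisfeiler-Lehman colors}

For $r\ge2$, the $r$-WL test colors the tuples $u\in[n]^r$ by
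\begin{equation}\label{eq:wl}
c^0(G,u)=I^r(G)_u,\qquad
c^{t+1}(G,u)=\Big(c^t(G,u),\ \big(\mset{c^t(G,u\sub wj)}_j\big)_{w\in[r]}\Big).
\end{equation}
We do not rename the colors, so that they can be compared between graphs. After $N=2n^r$ rounds no further round distinguishes anything new (Appendix~\ref{app:wl}). We call $c=c^N$ the stable color. The invariant and equivariant tests are
\[
r\text{-}\WL_I(G)=\mset{c(G,u):u\in[n]^r},\qquad
r\text{-}\WL_E(G)_i=\mset{c(G,u):u\in[n]^r,\ u_1=i},
\]
and we omit the prefix $r$ when it is fixed.

\begin{definition}
A quantity $a(G,u)$, defined on $K\times[n]^r$ with values in any set, is \emph{admissible} if $c(G,u)$ determines it.
\end{definition}

The following rules are proved in Appendix~\ref{app:wl}.

\begin{lemma}\label{lem:rules}
\leavevmode
\begin{enumerate}
\item[\rm(R1)] $I^r(G)_u$ is admissible, and so is every function of admissible quantities.
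\item[\rm(R2)] If $a$ is admissible, so is $a(G,u\circ\tau)$ for every $\tau:[r]\to[r]$.
\item[\rm(R3)] If $a$ is admissible, so is $\mset{a(G,u\sub wj)}_j$ for every $w\in[r]$. In particular, so is $\sum_j a(G,u\sub wj)$ when $a$ is vector-valued.
\end{enumerate}
\end{lemma}

\subsection{Separating power of one encoder}

From now on, $r=2$ for MGNN, $r=k$ for $k$-LGNN, and $r=k+1$ for $k$-FGNN. The next proposition says that no network sees more than the test, and that one fixed encoder sees as much. It is proved in Appendix~\ref{app:sep}.

\begin{prop}\label{prop:sep}
For each of the three architectures, the following holds.
\begin{enumerate}
\item[\rm(i)] For every network $g$, invariant or equivariant, $g(G)_{u_1}$ is admissible.
\item[\rm(ii)] There are an invariant encoder $\Phi_I$ and an equivariant encoder $\Phi_E$, with polynomial learnable maps and independent of $K$, such that
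\begin{align*}
\Phi_I(G)=\Phi_I(H)&\implies c(G,u)=c(H,v)\ \text{ for some }u,v,\\
\Phi_E(G)_i=\Phi_E(H)_j&\implies c(G,u)=c(H,v)\ \text{ for some $u,v$ with }u_1=i,\ v_1=j.
\end{align*}
\end{enumerate}
\end{prop}

\subsection{Approximation results for GNNs}

Closures are taken for the uniform norm on $K$.

\begin{thm}\label{thm:main}
Let $k\ge2$. In the invariant case $\bullet=I$ and in the equivariant case $\bullet=E$,
\begin{align*}
\overline{\mathrm{MGNN}_\bullet}&=\{f\in\Ccal_\bullet:\ \rho(2\text{-}\WL_\bullet)\subseteq\rho(f)\},\\
\overline{k\text{-}\mathrm{LGNN}_\bullet}&=\{f\in\Ccal_\bullet:\ \rho(k\text{-}\WL_\bullet)\subseteq\rho(f)\},\\
\overline{k\text{-}\mathrm{FGNN}_\bullet}&=\{f\in\Ccal_\bullet:\ \rho((k+1)\text{-}\WL_\bullet)\subseteq\rho(f)\}.
\end{align*}
Moreover, every $f$ in one of these sets satisfies $f(G)_i=m(\Phi_\bullet(G)_i)$ for some continuous readout $m$.
\end{thm}

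Five of the six equalities are stated in this form in \citet[Thm.~4]{AL}. For $\Fcal=k\text{-}\mathrm{LGNN}_E$, they state that $\overline\Fcal$ equals $\{f\in\Ccal_E:\rho(\Fcal)\subseteq\rho(f)\}$ and contains our right-hand side. This follows from Theorem~\ref{thm:main}. Indeed, their set contains $\overline\Fcal$ by passing to the limit, and it lies in our right-hand side because $\rho(k\text{-}\WL_E)\subseteq\rho(\Fcal)$. The three sets therefore coincide. For this sharper form, see also \citet{GR}.

\section{From separation to approximation}\label{sec:proof}

The first lemma turns the hypothesis on whole graphs into a condition at a single node.

\begin{lemma}[Matching]\label{lem:match}
A function $f\in\Ccal_\bullet$ satisfies $\rho(\WL_\bullet)\subseteq\rho(f)$ if and only if $f(G)_{u_1}$ is admissible.
\end{lemma}

\begin{proof}
Suppose that $f(G)_{u_1}$ is admissible. If $\WL_I(G)=\WL_I(H)$, some tuple of $G$ and some tuple of $H$ have the same color. If $\WL_E(G)=\WL_E(H)$, then for each $i$ there are two such tuples starting with $i$. In the respective cases we get $f(G)=f(H)$.

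For the converse, apply (R3) to $c$ for $w=2,\dots,r$ and merge the nested multisets: this shows that $\WL_E(G)_{u_1}$ is admissible. By (R3) for $w=1$, so is $\mset{\WL_E(G)_l}_l$, and so is its union $\WL_I(G)$. This settles the invariant case.

In the equivariant case, let $c(G,u)=c(H,v)$. By the previous paragraph, the lists $\WL_E(G)$ and $\WL_E(H)$ are rearrangements of each other, and entry $u_1$ of the first equals entry $v_1$ of the second. Hence there is $\sigma\in\Scal_n$ with
\[
\sigma(u_1)=v_1,\qquad \WL_E(H)=\sigma\star\WL_E(G)=\WL_E(\sigma\star G).
\]
The hypothesis gives $f(H)=f(\sigma\star G)=\sigma\star f(G)$, and entry $v_1$ of this identity reads $f(H)_{v_1}=f(G)_{u_1}$.
\end{proof}

The second lemma is standard. It uses Tietze's theorem: a continuous real function on a closed subset of $\RR^q$ extends continuously to $\RR^q$ \citep[\S35]{Munkres}.

\begin{lemma}[Factorization]\label{lem:factor}
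Let $X$ be compact and let $\Phi:X\to\RR^q$ and $f:X\to\FF$ be continuous. If $\Phi$ determines $f$, then $f=m\circ\Phi$ for a continuous $m:\RR^q\to\FF$.
\end{lemma}

\begin{proof}
Define $m$ on the compact set $\Phi(X)$ by $m(\Phi(x))=f(x)$. For closed $C\subseteq\FF$, the set $m^{-1}(C)=\Phi(f^{-1}(C))$ is compact, so $m$ is continuous. Extend each coordinate of $m$ to $\RR^q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
($\subseteq$) Every network is continuous and has the required symmetry. By Proposition~\ref{prop:sep}(i) and Lemma~\ref{lem:match}, it belongs to the right-hand side, which is closed under uniform limits.

($\supseteq$) Let $f$ belong to the right-hand side. By Lemma~\ref{lem:match}, $f(G)_{u_1}$ is admissible. By Proposition~\ref{prop:sep}(ii), $\Phi_\bullet(G)_i$ therefore determines $f(G)_i$. Lemma~\ref{lem:factor} on $X=K\times[n]$ gives a continuous $m$ with $f(G)_i=m(\Phi_\bullet(G)_i)$.

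So $f$ is a network with continuous learnable maps. Replace each of them by a sequence of MLPs converging to it uniformly on compact sets. For continuous maps between Euclidean spaces, this convergence is preserved by sums, products and compositions. The resulting networks thus converge to $f$ uniformly on $K$.
\end{proof}

\section{Conclusion}

The approximation theorem for GNNs follows from a continuous encoding of the WL colors and a matching of nodes. The proof also shows that the number of layers and the feature dimensions between them can be fixed independently of the target, the compact set and the accuracy; only the MLPs change. These dimensions are very large, and we make no claim of efficiency. We also do not reprove the abstract Stone-Weierstrass theorems of \citet{AL}, which concern more general classes of functions and are not needed for their theorem on GNNs.

\appendix

\section{Weisfeiler-Lehman tests}\label{app:wl}

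\paragraph{Stabilization.}
Fix two graphs. The colors $c^t$ partition their $N=2n^r$ tuples. By \eqref{eq:wl}, each partition refines the previous one and depends only on it, so the sequence is constant as soon as two consecutive terms agree. There can be at most $N-1$ strict refinements. Hence $c=c^N$ determines $c^t$ for every $t$.

\begin{lemma}\label{lem:subst}
For all $t\ge0$ and $\tau:[r]\to[r]$, the color $c^t(u)$ determines $c^t(u\circ\tau)$.
\end{lemma}

\begin{proof}
This is clear for $t=0$. Assume it for $t$ and all $\tau$. Then $c^{t+1}(u)$ determines $c^t(u\circ\tau)$, and it remains to recover the $w$-th multiset of $c^{t+1}(u\circ\tau)$ for each $w$. Choose $w'\in[r]$ outside $\tau([r]\setminus\{w\})$. Let $\tau'$ send $w$ to $w'$ and agree with $\tau$ elsewhere. Then
\[
(u\circ\tau)\sub wj=(u\sub{w'}j)\circ\tau'\qquad\text{for all }j.
\]
By the induction hypothesis for $\tau'$, the required multiset is determined by the $w'$-th multiset of $c^{t+1}(u)$.
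\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rules}]
(R1) holds because $c$ determines $c^0$. (R2) follows from Lemma~\ref{lem:subst} with $t=N$. For (R3), write $a=\theta\circ c$. The color $c(u)$ determines $c^{N+1}(u)$, which contains $\mset{c(u\sub wj)}_j$; apply $\theta$ to each element.
\end{proof}

For $s\in[n]^{r-1}$, put $D^t(s)=\mset{c^t(s,l)}_l$. These multisets have one index fewer than the test, and they suffice to carry out a round.

\begin{cor}\label{cor:round}
The color $c^{t+1}(s,j)$ is determined by $c^t(s,j)$, $D^t(s)$ and $\big(D^t(s\sub wj)\big)_{w<r}$ together.
\end{cor}

\begin{proof}
The last multiset of $c^{t+1}(s,j)$ is $D^t(s)$. For $w<r$, the $w$-th one is $\mset{c^t(s\sub wl,j)}_l$. Exchanging positions $w$ and $r$ turns $(s\sub wj,l)$ into $(s\sub wl,j)$, so $D^t(s\sub wj)$ determines this multiset by Lemma~\ref{lem:subst}.
\end{proof}

\section{Separating power of GNNs}\label{app:sep}

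We prove part (i) of Proposition~\ref{prop:sep} in Appendix~\ref{app:upper}, and part (ii) in the remaining subsections.

\subsection{Networks are admissible}\label{app:upper}

View the features of a network as a quantity on $r$-tuples, namely $h_{u_1}$ for MGNN and $h_{u_1,\dots,u_k}$ otherwise. The initial features are admissible by (R1). Pooling and readout preserve admissibility by (R3) and (R1). It remains to check that each layer does.

\paragraph{Message passing.}
Write $u=(i,j)$. By (R1) and (R2), $\ind[i\sim j]\,f_1(h_i,h_j)$ is admissible. Sum over $j$ by (R3) and apply $f_0$ by (R1).

\paragraph{Folklore.}
Write $u=(s,j)$. Each $h_{s\sub wj}$ is admissible by (R2), hence so is $\prod_w f_w(h_{s\sub wj})$. Sum over $j$ and apply $f_0$.

\paragraph{Linear.}
Write $L(h)_u=\sum_{v\in[n]^k}B(u,v)h_v$ with matrices $B(u,v)$. By equivariance, $B(u,v)$ depends only on which of the $2k$ entries of $(u,v)$ are equal. Every function of finitely many $0/1$ variables is a polynomial. So $B$ is a combination, with constant matrix coefficients, of products of indicators of such equalities, and by (R1) we may assume that it is a single product.

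The equalities in this product generate a partition of the $2k$ positions. Let $q$ be the number of blocks containing no position of $u$. Then
\[
L(h)_u=\chi(u)\sum_{j_1,\dots,j_q\in[n]}h_v .
\]
Here $\chi$ is a product of indicators $\ind[u_a=u_b]$, each entry of $v$ is a prescribed one of the variables $u_1,\dots,u_k,j_1,\dots,j_q$, and each of $j_1,\dots,j_q$ occurs. Thus $v$ involves at most $k-q$ positions of $u$. Choose $q$ other positions $w_1,\dots,w_q$. Then $v=(u\sub{w_1}{j_1}\cdots\sub{w_q}{j_q})\circ\tau$ for a fixed $\tau$. So $L(h)_u$ is admissible by (R2), $q$ uses of (R3), and (R1), and hence so is $f_0(L(h)_u)$. \qed

\subsection{Power sums}

For $x\in\RR^p$, with $p$ arbitrary, let $\varphi(x)=(x_1^{\alpha_1}\cdots x_p^{\alpha_p})_{0\le\alpha_1,\dots,\alpha_p\le N}$.

\begin{lemma}\label{lem:power}
Among finite multisets $M$ in $\RR^p$ with at most $N/2=n^r$ distinct elements, $\sum_{x\in M}\varphi(x)$ determines $M$.
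\end{lemma}

\begin{proof}
Let $M$ and $M'$ have the same sum, let $Z$ be the set of their elements, and let $z\in Z$. The polynomial $P(x)=\prod_{y\in Z\setminus\{z\}}\langle x-y,z-y\rangle$ has degree less than $N$, so its sums over $M$ and $M'$ agree. It vanishes on $Z\setminus\{z\}$ and not at $z$. Hence $z$ has the same multiplicity in $M$ and $M'$.
\end{proof}

\subsection{The layers of the encoder}

In each case we start from the initial features $h^0$ of the architecture.

\paragraph{Linear.}
Put
\[
h^{t+1}_u=\Big(h^t_u,\ \Big(\sum_j\varphi\big(h^t_{u\sub wj}\big)\Big)_{w\in[k]}\Big).
\]
This takes two layers. The first has $L=\Id$ and appends $k$ copies of $\varphi(h^t_u)$. The second has $f_0=\Id$, and its $L$ sums the $w$-th copy over the $w$-th index. By Lemma~\ref{lem:power} and induction, $h^t_u$ determines $c^t(u)$.

\paragraph{Folklore.}
Put
\[
h^{t+1}_s=\Big(h^t_s,\ \sum_j\varphi\big(h^t_{s\sub 1j},\dots,h^t_{s\sub kj}\big)\Big).
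\]
This is a folklore layer, because a monomial in $k$ vectors is a product of one monomial in each. We claim that
\[
e^t(s,j)=\big(h^t_s,\ h^t_{s\sub1j},\dots,h^t_{s\sub kj}\big)\quad\text{determines}\quad c^t(s,j).
\]
For $t=0$, any two entries of $(s,j)$ occur together in one of these $k+1$ tuples, since $k\ge2$. Assume the claim for $t$. By Lemma~\ref{lem:power}, $h^{t+1}_s$ determines $\mset{e^t(s,l)}_l$, and so
\begin{equation}\label{eq:folk}
h^{t+1}_s\quad\text{determines}\quad D^t(s).
\end{equation}
Therefore $e^{t+1}(s,j)$, which also determines $e^t(s,j)$, provides all the data of Corollary~\ref{cor:round}. This proves the claim for $t+1$.

\paragraph{Message passing.}
Put $h^{t+1}_i=\big(h^t_i,\sum_{j\sim i}\varphi(h^t_j)\big)$ and $M^t=\mset{h^t_l}_l$. We claim that
\[
e^t(i,j)=\big(\ind[i=j],\ \ind[i\sim j],\ h^t_i,\ h^t_j,\ M^t\big)\quad\text{determines}\quad c^t(i,j).
\]
For $t=0$ this holds because the graph is undirected and has no loops. Assume the claim for $t$. The pair $(h^{t+1}_i,M^{t+1})$ determines $h^t_i$, $M^t$ and, by Lemma~\ref{lem:power}, the multiset of the $h^t_l$ over the neighbors of $i$. Subtracting from $M^t$ gives the multiset over the remaining nodes $l\neq i$. The pair thus determines $\mset{e^t(i,l)}_l$, and so
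\begin{equation}\label{eq:mp}
(h^{t+1}_i,M^{t+1})\quad\text{determines}\quad D^t(i).
\end{equation}
As before, Corollary~\ref{cor:round} gives the claim for $t+1$.

\subsection{Pooling}\label{app:pool}

Let $h=h^{N+1}$. To define $\Phi_I$ and $\Phi_E$, apply $\varphi$ to every entry of $h$, which is a layer in each architecture, and then pool. For equivariant MGNNs take $\lambda=2$. Suppose that $\Phi_I(G)=\Phi_I(H)$, or that $\Phi_E(G)_i=\Phi_E(H)_j$.

\paragraph{Linear and folklore.}
By Lemma~\ref{lem:power}, the two pooled multisets of entries of $h$ are equal. So $h(G)_s=h(H)_{s'}$ for some $s,s'$, with $s_1=i$ and $s'_1=j$ in the equivariant case. For linear networks this gives $c(G,s)=c(H,s')$. For folklore networks, \eqref{eq:folk} gives $D^N(G,s)=D^N(H,s')$, so $s$ and $s'$ extend to $r$-tuples of the same stable color.

\paragraph{Message passing.}
Let $M=M^{N+1}$. In the equivariant case,
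\[
\Phi_E(G)_i=\varphi(h_i)+2\sum_l\varphi(h_l).
\]
By Lemma~\ref{lem:power}, this determines the multiset made of two copies of $M$ and one more copy of $h_i$. Its only element of odd multiplicity is $h_i$, so we recover both $h_i$ and $M$. In the invariant case we recover $M$, and we choose $i,j$ with $h(G)_i=h(H)_j$. In both cases \eqref{eq:mp} gives $D^N(G,i)=D^N(H,j)$, so $i$ and $j$ extend to pairs of the same stable color. This completes the proof of Proposition~\ref{prop:sep}. \qed

\section{Extensions to other sets of graphs}\label{app:ext}

\subsection{Message passing with arbitrary edge sets}\label{app:directed}

Let $E\subseteq[n]^2$ be arbitrary, and let $j\sim i$ mean $(i,j)\in E$. The test on pairs is then stronger than message passing. Indeed, with constant features an MGNN confuses all graphs in which each node has one out-neighbor, whereas $I^2$ detects loops and pairs of opposite edges. For such inputs, $2$-WL must be read as the test on vertices, which is the one used for MGNNs in the appendix of \citet{AL}:
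\[
a^0(i)=h^0_i,\qquad a^{t+1}(i)=\big(a^t(i),\mset{a^t(j):j\sim i}\big).
\]
With $N=2n$, the color $a=a^N$ determines $a^{N+1}$, as in Appendix~\ref{app:wl}. The two tests are $\WL_E(G)_i=a(G,i)$ and $\WL_I(G)=\mset{a(G,l)}_l$.

Theorem~\ref{thm:main} holds for MGNNs with these tests too. Take $r=1$ and $c(G,i)=(a(G,i),\WL_I(G))$. The proof of Lemma~\ref{lem:match} applies, since the facts it draws from (R3) now hold by definition. If $a$ determines features $h$, then $a^{N+1}$, and hence $a$, determines $F(h)$, while $\WL_I$ determines $\sum_l h_l$. This gives Proposition~\ref{prop:sep}(i). For (ii), $h^t_i$ determines $a^t(i)$ by Lemma~\ref{lem:power} and induction, so the pair $(h_i,M)$ of Appendix~\ref{app:pool} determines $c(G,i)$. The proof of the theorem is unchanged.

\subsection{Graphs of varying sizes}

Let $K$ be a disjoint union of sets $K_n$ as above, for $n\le n_0$, and take $N=2n_0^r$. The stable color determines $n$, which is the size of the multisets it contains. Hence the two graphs matched in Lemma~\ref{lem:match} have the same size, and the coefficients of linear layers may depend on $n$ without affecting admissibility. The stabilization argument and Lemma~\ref{lem:power} do not require equal sizes, and the encoders use the same learnable maps for all $n$. So the same proof gives Theorem~\ref{thm:main} on $K$, with Lemma~\ref{lem:factor} applied to the compact space $\bigsqcup_{n\le n_0}K_n\times[n]$.

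\end{document}
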